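\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newenvironment{example}{\par\smallskip\noindent\textbf{Example.}\ }{\hfill$\blacksquare$\par\smallskip}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\add}{\mathrm{add}}
\newcommand{\obj}{\mathrm{obj}}
\newcommand{\cone}{\mathrm{cone}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\spl}{\mathrm{split}}
\title{Bounded Width or NP-Hardness: A Dichotomy for Atomic Goals\\ in Delete-Free Domains with Switchable Actions and Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many planning domains have bounded width when the goal is a single atom. Bonet and Geffner traced this to optimal general policies, provided that the policies are Markovian and that their features are captured by the encoding. We show that both provisos can be removed in the following setting: the domain is any finite set of delete-free STRIPS schemas, goals are atomic, and an instance may choose its initial state and switch off any ground actions and add effects. For every such domain, either the width is bounded by a constant, or it grows linearly with the size of the instances and optimal planning is NP-hard, even to approximate within some constant factor. Which case holds can be decided from the schemas. Hence, in this setting and unless $\mathrm{P}=\mathrm{NP}$, the width is bounded \textbf{if and only if} there is an optimal general policy over polynomial-time features, and no such features can turn unbounded width into bounded width. The delete relaxations of Blocksworld, Delivery, and a basic Logistics domain fall on the bounded side. Counterexamples show that tractability does not imply bounded width if goals are conjunctive, if actions have deletes, or if nothing can be switched off.
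\end{abstract}

\section{Introduction}

The width of a planning problem measures how many atoms a search has to track together in order to find an optimal plan. Problems of width $k$ are solved by the procedure IW($k$) in time exponential only in $k$, and many benchmark domains have width one or two when goals are atomic \citep{lg12}. This observation is the basis of some of the best classical planners \citep{lg17}.

\citet{bg21} asked why bounded width is so common, and whether it reflects the domains themselves or the way in which people encode them. They proved that an optimal general policy bounds the width when it is Markovian and its features, or suitable projections of them, are captured by small tuples of atoms. Later work refined these conditions \citep{bg24} and gave others based on goal regression \citep{mao23}. Each of these results assumes that the atoms of the encoding fit some way of solving the problems. They leave open the possibility that bounded width is one lucky cause of tractability among many.

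In this work we rule out that possibility for an infinite family of domains. The domains are given by arbitrary delete-free action schemas. The instances have atomic goals and arbitrary initial states, and they may switch off ground actions and add effects, much as a road map switches off the moves between distant cells. We prove a \textbf{dichotomy}: each such domain either has bounded width, or has linear width and an NP-hard optimal planning problem. The dividing line is a decidable property of the schemas. Unless $\mathrm{P}=\mathrm{NP}$, it follows that \emph{any} optimal general policy with polynomial-time features forces bounded width in the given encoding of such a domain. The policy need not be Markovian, and its features need not be related to the atoms.

The result applies to the delete relaxations of STRIPS domains, and thus classifies the complexity of the heuristic $h^+$ for atomic goals over these instances. It does not apply to domains with deletes. We show that in their presence tractability and bounded width do come apart.

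Optimal delete-free planning is NP-hard in general \citep{bylander94}, and its complexity has been determined for several individual benchmarks \citep{betz09}. Computing or approximating the width of a single instance is also hard \citep{song26,nguyen26,ks26}. Our question concerns all instances of a domain at once, and is closer in spirit to the classifications of \citet{grohe07} for constraint satisfaction and of \citet{chen10} for causal graphs. The closest technical precedent is in network design, where directed Steiner problems become tractable when minimal solutions have layouts with small cuts \citep{fr06,fm16}. We are not aware of an earlier result that derives bounded planning width from tractability.

We first recall width and state the dichotomy. We then introduce derivations and narrow domains, show that narrow domains have bounded width, and show that all other domains are hard. The last sections draw the consequences for general policies and mark the limits of the result.

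\section{Width}

A tuple is a set of atoms. A plan for a tuple is an action sequence that is applicable in the initial state and makes all its atoms true. The plan is optimal if no such sequence is shorter.

\begin{definition}[Width; \citealp{lg12,bg21}]
A chain of tuples $t_0,\ldots,t_m$ is \textbf{admissible} for a problem $P$ if $t_0$ holds initially, every optimal plan for $t_i$ with $i<m$ extends by one action to an optimal plan for $t_{i+1}$, and every optimal plan for $t_m$ is an optimal plan for $P$. The \textbf{width} $w(P)$ is the least $k$ such that some admissible chain has no tuple with more than $k$ atoms.
\end{definition}

Problems solvable in at most one step are given width zero. A class has \textbf{bounded width} if a single constant bounds the width of all its problems.

\begin{theorem}[\citealp{lg12}]\label{thm:iw}
For fixed $k$, IW($k$) runs in time polynomial in the numbers of atoms and ground actions, and it returns an optimal plan if $w(P)\le k$.
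\end{theorem}

Our lower bounds use only the following consequence of admissibility, which we call the \textbf{prefix property}: some optimal plan for $P$ has, for each $i$, a prefix of length $i$ that is optimal for $t_i$, and every optimal plan for $t_i$ is a prefix of an optimal plan for $P$. The more liberal admissible sets of \citet{bg24} have the same property, so our results hold for their definition of width too.

\section{Domains and Instances}

\begin{definition}[Domains and problems]
A \textbf{delete-free domain} $D$ is a finite set of action schemas, each with a set of preconditions and a set of add effects that are atoms over its parameters. A \textbf{ground action} $a$ of $D$ is obtained by replacing the parameters of a schema with objects. It has all the resulting preconditions $\pre(a)$, and a subset $\add(a)$ of the resulting effects. A \textbf{problem} of $D$ consists of any finite set of ground actions, any initial state, and one goal atom. The class of solvable problems of $D$ is denoted by $\Q_D$.
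\end{definition}

If every schema has one effect, $D$ is a Datalog program and an optimal plan is a proof with the fewest inferences. Switching off actions then amounts to giving each schema its own static precondition over all its parameters, a convention also used in model learning \citep{sift24}. For schemas with several effects, the instance supplies a static condition for each effect as well.

The atoms of a problem are those that occur in it. We write $\obj(\cdot)$ for the set of objects of an action or atom, and say that an atom is \textbf{over} a set $C$ if its objects are all in $C$. Throughout, $D$ is fixed, $\rho\ge1$ bounds the number of parameters of a schema, and $d\ge1$ bounds both its number of preconditions and its number of effects. Constants may depend on $D$. Our main result is the following.

\begin{theorem}[Dichotomy]\label{thm:main}
For every delete-free domain $D$, exactly one of the following holds.
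\begin{enumerate}
\item $\Q_D$ has bounded width.
\item For infinitely many $n$, $\Q_D$ has problems with $O(n)$ atoms and actions and width $\Omega(n)$. Moreover, there is $\epsilon>0$ such that, given a problem of $D$ and a number $m$, it is NP-hard to distinguish whether there is a plan of length at most $m$ or no plan of length at most $(1+\epsilon)m$.
\end{enumerate}
There is an algorithm that, given $D$, decides which case holds and computes a bound on the width in the first case.
\end{theorem}

\section{Derivations}

The two cases are told apart by the causal structure of the plans in which no action is wasted.

\begin{definition}[Derivations]
Let $X$ be a sequence of ground actions of $D$, each with some add effect. There is a \textbf{link} from $a$ to $b$ with \textbf{label} $f$ if $f\in\add(a)\cap\pre(b)$. The sequence is a \textbf{derivation} if
\begin{enumerate}
\item[(D1)] no action adds one of its own preconditions or an atom that occurs in an earlier action, and
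\item[(D2)] from every action there is a path of links to the last action, called the \textbf{root}.
\end{enumerate}
\end{definition}

By (D1), each atom has at most one producer, all links go forward, and each action has at most $d$ incoming links. Any reordering of $X$ in which links go forward is again a derivation.

A nonempty optimal plan for a problem in $\Q_D$ becomes a derivation when each action keeps only the effects that were false before it. Condition (D1) is clear. The goal is first added by the last action, so any other action without an outgoing link could be dropped from the plan. This gives (D2). Preconditions without a producer hold initially, and hence every reordering with forward links is again an optimal plan.

\begin{definition}[Narrow domains]
The \textbf{cone} of an action $h$ in a derivation, $\cone(h)$, consists of $h$ and the actions with a path to $h$. An \textbf{export} of the cone is an atom that is added inside it and required outside it. A domain is \textbf{narrow} if a single constant bounds the number of exports of all cones in all its derivations.
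\end{definition}

In a narrow domain, the work done for one subgoal leaves few by-products of use elsewhere.

\begin{example}
Consider the schemas $\emptyset\to key(c)$ and $at(x),key(c)\to at(y)$, written as preconditions $\to$ effects. A walk that uses the keys $c_1,\ldots,c_n$ and then uses them all again has a cone with at least $n$ exports, so the domain is not narrow. If the second schema is replaced by $at(x),key(y)\to at(y)$, the only consumer of $key(y)$ is the producer of $at(y)$. Each cone then has at most one export.
\end{example}

\begin{example}
Suppose that, ignoring the links labeled by the nullary atom $empty$, at most $c$ actions of a derivation have more than one incoming link. Let $W$ be the complement of a cone. At most $|W|+c(d-1)$ of the remaining links end in $W$, and by (D2) at least $|W|-2$ of them start in $W$. Thus the cone has at most $c(d-1)+3$ exports.

This applies to relaxed Blocksworld with $c=2$. Atoms $on$ and $ontable$ label no link, because their producer would require every effect of their consumer and so close a cycle. A $stack(x,y)$ action that is neither the root nor the producer of $empty$ must therefore supply $clear(x)$. Its precondition $hold(x)$ then has no producer, as any producer would require $clear(x)$. The other three schemas have at most one precondition besides $on$, $ontable$, and $empty$.

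Relaxed Delivery has moves $at(x)\to at(y)$, picks $at(x),atp(p,x),empty\to hold(p)$, and drops $at(x),hold(p)\to atp(p,x),empty$. Here $atp$ labels no link, so a derivation has at most two drops and three picks. Both domains are narrow.
\end{example}

\begin{example}
Relaxed Logistics with one kind of vehicle has drives $at(t,x)\to at(t,y)$, loads $at(t,x),atp(p,x)\to in(p,t)$, and unloads $at(t,x),in(p,t)\to atp(p,x)$. The loads and unloads of a derivation form a single path for a single package. As $in(p,t)$ has only one producer, each vehicle serves at most two consecutive actions of this path. Every cone has at most two exports, although the number of vehicles involved is unbounded.
\end{example}

We need a way of extracting parts of a derivation without accidental coincidences among objects. A \textbf{tree} in $X$ is a set of actions with a \textbf{top} action and, for each of the others, one chosen outgoing link within the set, such that the chosen links lead to the top. The next operation adapts the usual expansions of Datalog programs \citep{cgkv88}.

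\begin{definition}[Splitting]
Let $T$ be a tree in a derivation $X$, and let $C$ be a set of objects. For $o\notin C$, call two actions of $T$ that contain $o$ equivalent if $o$ occurs in every label on the undirected tree path between them. The sequence $\spl(T,C)$ lists the actions of $T$ in their order in $X$, with each $o\notin C$ replaced by a different fresh object in each equivalence class.
\end{definition}

Splitting preserves the links of $T$. It also preserves (D1), because mapping the fresh objects back would turn a violation into a violation in $X$. Hence $\spl(T,C)$ is a derivation. It has the following property:
\begin{enumerate}
\item[(S)] An object outside $C$ that occurs in two actions occurs in every label and every action on the tree path between them.
\end{enumerate}

We also use the \textbf{sunflower lemma} of \citet{er60}: for all $r$ and $\ell$ there is a computable $M$ such that any sequence of $M$ sets of size at most $r$ contains $\ell$ sets whose pairwise intersections are all equal. This common intersection is the \textbf{kernel}.

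\section{Narrow Domains and Bounded Width}

At a given point of a derivation, an atom is \textbf{live} if it has been added and is still to be required. Live atoms bound the width by a regression argument like that of \citet{mao23}.

\begin{theorem}\label{thm:live}
Let $P\in\Q_D$ and $k\ge1$. If the derivation of an optimal plan for $P$ can be ordered so that at most $k$ atoms are live at any point, then $w(P)\le k$.
\end{theorem}

\begin{proof}
Let $a_1,\ldots,a_m$ be the ordering. For $i<m$, let $t_i$ be the set of atoms live after $i$ actions, and let $t_m$ consist of the goal. Since there are no deletes, any plan for $t_i$ followed by $a_{i+1}$ is a plan for $t_{i+1}$. A plan for $t_i$ with fewer than $i$ actions would thus give a plan for $P$ with fewer than $m$. The optimal plans for $t_i$ therefore have length exactly $i$, and the chain is admissible.
\end{proof}

Having few exports does not by itself give a derivation a good ordering. In a complete binary tree every cone has at most one export, and yet logarithmically many atoms must be live at some point. We show that such trees are the only further obstacle, and then that narrow domains do not have them.

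A \textbf{fork} with one level in a tree $T$ is a single action. A fork with $H+1$ levels is an action $v$ together with two forks with $H$ levels that lie in the subtrees of two different children of $v$. The ordering below adapts the register allocation rule of \citet{su70} to shared subderivations.

\begin{theorem}\label{thm:schedule}
If no cone of a derivation has more than $K$ exports, and no tree in it has a fork with more than $H$ levels, the derivation can be ordered so that at most $dHK$ atoms are live at any point.
\end{theorem}

\begin{proof}
We schedule the actions one at a time. The current \emph{rank} of an unscheduled action $a$ is the largest number of levels of a fork in a tree of unscheduled actions with top $a$. A call on $a$ works as follows. While $a$ has unscheduled predecessors, it makes a call on one of largest current rank. Then it schedules $a$. When the call ends, all of $\cone(a)$ is scheduled. We start with a call on the root, and give each call the rank that its action has when the call starts.

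The first subcall of a call on $a$, say on $b$, has rank at most that of the call. A later subcall, say on $b'$ with rank $r$, has strictly smaller rank. Indeed, $b'$ had rank at least $r$ when $b$ was chosen, and hence so did $b$. The tree that witnesses this for $b$ lies in $\cone(b)$. The tree that witnesses the rank of the subcall on $b'$ avoids $\cone(b)$, which is scheduled by then. Joining the two trees at $a$ gives a fork with $r+1$ levels.

Ranks lie between $1$ and $H$, so at most $H-1$ active calls are later subcalls. Consider the moment just before an action is scheduled. An active call has finished subcalls only if it is the innermost call or its active subcall is a later one. There are at most $H$ such calls, and each has at most $d$ finished subcalls. The scheduled actions are thus a union of at most $dH$ cones, and every live atom is an export of one of them.
\end{proof}

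\begin{theorem}\label{thm:forks}
For each $K\ge1$ there is a number $H$, computable from $K$ and $D$, with the following property. If a tree in some derivation of $D$ has a fork with $H$ levels, then some derivation of $D$ has a cone with at least $K$ exports.
\end{theorem}

\begin{proof}
\emph{Step 1: a comb.} We claim that a fork with $(\ell+1)(\rho+1)^\rho$ levels in a tree $T$ yields a set $C$, actions $v_1,\ldots,v_\ell$ on one path of $T$, and actions $u_1,\ldots,u_\ell$ such that $u_i$ lies in a subtree that hangs off the path at $v_i$, and
\[
\obj(u_i)\cap\obj(v_i)\ \subseteq\ C\ \subseteq\ \obj(v_i).
\]
Starting with $C=\emptyset$, we maintain a fork with $H'\ge(\ell+1)(\rho+1)^{\rho-|C|}$ levels whose actions all contain $C$. Take as the $v_i$ the $\ell$ highest actions on one of its branches. Each $v_i$ has a side fork with at least $H'-\ell$ levels. If each side fork contains a suitable $u_i$, we are done. This is always so when $|C|=\rho$.

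Otherwise, for some $i$, every action of the side fork contains an object of $\obj(v_i)\setminus C$. Color each action with one such object. In a colored fork, the levels of the largest monochromatic forks, summed over the colors, are at least the levels of the fork. This follows by induction, passing to the subfork in which the color of the highest action does worse. Hence some color $o$ has a fork with at least $(H'-\ell)/\rho\ge(\ell+1)(\rho+1)^{\rho-|C|-1}$ levels, and we continue with $C\cup\{o\}$. This proves the claim.

\emph{Step 2: similar teeth.} By the sunflower lemma, we pass to many $v_i$ whose object sets have a common kernel, and we enlarge $C$ to that kernel. The displayed inclusions still hold. Call the tree path from $u_i$ up to but excluding $v_i$ the $i$th \emph{tooth}. Split the tree formed by the path and these teeth with respect to $C$, and switch off the effects of tooth actions that are not labels of their tree links.

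The label leaving $u_i$ has no object of $\obj(v_i)\setminus C$. Let $e_i$ be the last action of the tooth whose label $f_i$ has this property, and delete the tooth actions before $e_i$. Then:
\begin{enumerate}
\item[(a)] by (S), the objects of $f_i$ outside $C$ occur only in the $i$th tooth;
\item[(b)] every other atom added by the tooth has an object of $\obj(v_i)\setminus C$.
\end{enumerate}
Up to renaming the objects outside $C$, there are boundedly many atoms. So if $\ell$ is large enough, $2K$ of the atoms $f_i$ are equal up to such a renaming. Keep their teeth, delete the others, and renumber them $1,\ldots,2K$ along the path. The atoms $f_i$ are distinct, so each has an object outside $C$.

\emph{Step 3: sharing.} Let $h=v_K$. The \emph{early} part consists of the path up to $h$ and the first $K$ teeth. The \emph{late} part is the rest. For each $i\le K$, delete $e_{K+i}$ and rename the objects of $f_{K+i}$ outside $C$ so that this atom becomes $f_i$. List the early part before the late part, each in its inherited order.

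By (a), the renaming is injective on the late part, so (D1) holds within each part. An atom added by a late path action is not renamed, and that action already followed the whole early part, so the atom does not occur in the early part. An atom added by what remains of a late tooth $j$ has an object of $\obj(v_j)\setminus C$, by (b). This object is not in $h$, since $C$ is the kernel, and so by (S) it does not occur in the early part. Thus (D1) holds. The remaining tree links give (D2). Finally, $f_1,\ldots,f_K$ are added in $\cone(h)$ and required in the late part.
\end{proof}

Together, the three theorems show that a narrow domain has bounded width, with a bound computable from $D$ and the bound on exports.

\section{From Exports to Networks}

We turn to the domains that are not narrow. The main step is a pumping argument. One cone with enough exports yields two chains of any length whose members can be matched in any order.

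\begin{definition}[Networks]
Let $\sigma$ be a permutation of $\{1,\ldots,n\}$. A \textbf{$\sigma$-network} is a derivation together with a set $C$ that contains the objects of the root, and disjoint sets of actions $L_1,\ldots,L_n,U_1,\ldots,U_n$ called \textbf{cells}, such that:
\begin{enumerate}
\item every object outside $C$ occurs in at most two cells, and no cell adds an atom over $C$;
\item every cell has an \textbf{exit} action, reached from all its actions by paths inside the cell;
\item there are links from the exit of $L_s$ to $L_{s+1}$ and from the exit of $U_s$ to $U_{s+1}$ for $s<n$, and from $L_s$ to $U_{\sigma(s)}$ for $s\le n$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:network}
There is a number $K_0$, computable from $D$, with the following property. If some derivation of $D$ has a cone with at least $K_0$ exports, then for every $n\ge2$ and every permutation $\sigma$ there is a $\sigma$-network with $O(n)$ actions, which can be built in time polynomial in $n$.
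\end{theorem}

\begin{proof}
Let $\cone(h)$ have at least $K_0$ exports in $X$, and reorder $X$ so that the cone comes first. We thin out the exports several times. Each time, any desired number of them remains if there were computably many before, and this determines $K_0$.

\emph{Step 1: two combs.} An \emph{item} is an export $f_i$ together with its producer $e_i$ and one consumer $e_i'$ outside the cone. Since actions have at most $d$ preconditions and $d$ effects, we may assume that the $e_i$ are distinct and that the $e_i'$ are distinct. Choose one outgoing link for every action except the root, staying inside the cone for the actions of $\cone(h)\setminus\{h\}$. This gives a spanning tree. Removing the link that leaves $h$ separates it into a \emph{lower} tree, which spans the cone, and an \emph{upper} tree.

Consider a tree with at least $(d+1)^\ell$ marked actions. Descend from its top, always to the child with the most marks in its subtree, until one mark is left. At each step the number of marks falls by a factor of at most $d+1$, so it falls at $\ell$ or more steps. Thus $\ell$ marked actions first meet the resulting path at distinct actions, which we call their \emph{joins}.

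Apply this to the $e_i$ in the lower tree, and then to the remaining $e_i'$ in the upper tree. We get a path $\pi$ that ends in $h$, with distinct joins $v_i$, and a path $\pi'$ that ends in the root, with distinct joins $v_i'$. Discard the items with a join at the end of its path. The \emph{teeth} of item $i$ are the tree paths from $e_i$ to $v_i$ and from $e_i'$ to $v_i'$, without the joins. They may be empty. Let $v^*$ be the action where the tree path from $h$ first meets $\pi'$, and call the actions strictly between $h$ and $v^*$ on that path the \emph{bridge}.

\emph{Step 2: one good item.} Let $O_i$ be the set of objects of $f_i$, $v_i$, $v_i'$, $h$, $v^*$, and the root. It has size at most $6\rho$. By the sunflower lemma we may assume that the sets $O_i$ have a common kernel $C$. The kernel contains the objects of $h$, $v^*$, and the root.

The \emph{type} of a join consists of the label $c$ of its outgoing tree link, and of the set of atoms over $C\cup\obj(c)$ that occur in $X$ at or before the join. Types are taken up to renaming the objects outside $C$, so their number is bounded. We may assume that all lower joins have the same type, and likewise all upper joins.

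Consider an item that is neither first nor last on either path. Its \emph{lower segment} consists of its lower tooth and the actions of $\pi$ after the previous lower join, up to and including the next lower join. Its \emph{upper segment} is defined in the same way on $\pi'$. Each action lies in the segments of at most two items, and boundedly many actions add atoms over $C$. So we can fix an item, with export $f$, whose segments add no atom over $C$. In particular, they do not contain $h$, $v^*$, or the root.

Split, with respect to $C$, the tree formed by $\pi$, the bridge, $\pi'$, and the two teeth of this item. Let $S$ and $S'$ be the two segments after splitting, and let $F$ be the remaining actions. The labels that enter and leave $S$ have the form $c(\bar x)$ and $c(\bar y)$, where $\bar x$ and $\bar y$ list their objects outside $C$. By (S) and the choice of the kernel:
\begin{enumerate}
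\item[(a)] $S$ shares with $F$ only objects of $C$, $\bar x$, and $\bar y$;
\item[(b)] $\bar x$, $\bar y$, and the objects of $f$ outside $C$ are pairwise disjoint;
\item[(c)] no object of $\bar x$ or $\bar y$ occurs in a tooth or in the bridge.
\end{enumerate}
For (c), such an object would have to occur in a join of the fixed item, in $h$, or in $v^*$. The same three facts hold for $S'$ and its own tuples. Also, the lower and upper actions share only objects of $C$, because $\obj(h)\subseteq C$.

\emph{Step 3: pumping.} Put $\bar z_0=\bar x$ and $\bar z_n=\bar y$, and let $\bar z_1,\ldots,\bar z_{n-1}$ be fresh tuples. The cell $L_s$ is a copy of $S$ in which $\bar x$ becomes $\bar z_{s-1}$, $\bar y$ becomes $\bar z_s$, and all other objects outside $C$ are fresh. The cells $U_s$ are made from $S'$ in the same way, except that in $U_{\sigma(s)}$ the objects of the precondition $f$ get the names that they have in the effect $f$ of $L_s$. This is possible by (b).

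List $F$ in its inherited order. Insert $L_1,\ldots,L_n$ where the last action of $S$ stood, and $U_1,\ldots,U_n$ where the last action of $S'$ stood. The exit of a cell is its last action. The tree links, the labels $c(\bar z_s)$ and their upper counterparts, and the copies of $f$ give (D2) and conditions 2 and 3 on networks. Condition 1 holds by construction.

\emph{Step 4: checking (D1).} No action adds its own precondition, since each is an injectively renamed action of $X$. Suppose that $a$ precedes $b$, and that $b$ adds an atom $\varphi$ that occurs in $a$.

Assume first that $a\in L_s$ and $b\in L_{s'}$ with $s<s'$. The atom $\varphi$ is not over $C$, so $s'=s+1$ and $\varphi=\psi(\bar z_s)$ is an atom over $C\cup\bar z_s$ that contains an object of $\bar z_s$. Then the original of $\psi(\bar y)$ occurs in $X$ at or before the next join. As the two joins have the same type, the original of $\psi(\bar x)$ occurs in $X$ at or before the previous join. But that atom is added by the original of $b$, which by (c) is not in the tooth and therefore follows the previous join. This contradicts (D1) for $X$. Two distinct upper cells are handled in the same way.

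In all other cases, every object common to $a$ and $b$ has the same original in both. By (D1) for $X$, the original of $b$ must then precede the original of $a$. The construction reverses such a pair only when $a\in F$, $b$ is in a cell, and the original of $a$ precedes the last action of that cell's segment. Now $\varphi$ has an object outside $C$, and by (a) this object belongs to a label that enters or leaves the segment. By (c), $b$ is not in a tooth and $a$ is not in the bridge. Hence both originals lie on the same path, $\pi$ or $\pi'$. The original of $a$ lies on it between that of $b$ and the end of the segment, so it belongs to the segment. This contradicts $a\in F$.
\end{proof}

\section{Networks and Hardness}

A network is a single plan and offers no choices. To create choices, we make copies of its actions that carry truth values, as in the reduction of \citet{grohe07}.

\begin{definition}[Problem of a network]
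Let $X$ be a network. Give each cell $Z$ a set $V(Z)$ of at most three Boolean variables and a constraint on them. For an object $o\notin C$, let $\var(o)$ be the union of $V(Z)$ over the cells that contain $o$, and let $\var(o)=\emptyset$ for $o\in C$. The variables of an atom or action are those of its objects. An assignment $\beta$ to them defines a \textbf{copy}, in which each object $o$ is replaced by the pair $(o,\beta|_{\var(o)})$.

The problem $P_X$ has all copies of the actions of $X$, except the copies of exits that violate the constraint of their cell. Its initial state contains all copies of the preconditions that have no producer in $X$. Its goal is the only copy of a fixed effect of the root.
\end{definition}

An action has at most $6\rho$ variables, so $P_X$ is a problem of $D$ with $O(|X|)$ atoms and actions. Call a cell \textbf{clean} in a plan if the plan contains exactly one copy of each of its actions.

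\begin{theorem}\label{thm:copies}
The problem $P_X$ has the following properties.
\begin{enumerate}
\item In an applicable sequence, a copy of an action $b$ is preceded by copies of all other actions of $\cone(b)$. Hence plans have length at least $|X|$, and a plan of length $|X|+r$ has at most $r$ cells that are not clean.
\item If some assignment satisfies all the constraints, there is a plan of length $|X|$.
\item The copies used for a clean cell $Z$ all assign the same values to $V(Z)$, and these values satisfy its constraint. Two clean cells joined by a link agree on their common variables.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider a link from $a$ to $b$ with label $f$. Copies of $f$ are false initially and are added only by copies of $a$. So each executed copy of $b$ is preceded by a copy of $a$ that agrees with it on the variables of $f$. This gives part 1. If $a$ lies in a cell, $f$ has an object outside $C$, and that object occurs in both $a$ and $b$. The variables of $f$ then include those of the cell of $a$, and those of the cell of $b$ if there is one. This gives part 3, since every cell is connected to its exit. For part 2, execute the copies given by the assignment in the order of $X$.
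\end{proof}

We reduce from the following problem \citep{feige98}. Consider CNF formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. For some $\delta>0$, it is NP-hard to distinguish the satisfiable formulas from those in which every assignment falsifies at least a fraction $\delta$ of the clauses.

\begin{theorem}\label{thm:hard}
If some derivation of $D$ has a cone with at least $K_0$ exports, then for some $\epsilon>0$ it is NP-hard to distinguish the problems of $D$ with a plan of length at most $m$ from those with no plan of length at most $(1+\epsilon)m$.
\end{theorem}

\begin{proof}
Take a formula with $n$ occurrences of variables, and hence $n/3$ clauses. Give each variable five consecutive cells $L_s$, which carry that variable and no constraint. Give each clause three consecutive cells $U_s$, which carry its variables and have the clause as their constraint. Let $\sigma$ match, for each occurrence, a cell of the variable with a cell of the clause. Let $X$ be the $\sigma$-network of Theorem~\ref{thm:network}, and put $m=|X|$.

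If the formula is satisfiable, $P_X$ has a plan of length $m$. Conversely, consider a plan of length $m+r$. If the five cells of a variable are clean, they agree on a value, which we assign to the variable. The other variables get arbitrary values. By Theorem~\ref{thm:copies}, a clause is satisfied if its own cells and those of its variables are clean. Each cell concerns at most five clauses, so at most $5r$ clauses are falsified. For the formulas of the second kind, this gives $r\ge\delta n/15$. The claim follows because $m=O(n)$.
\end{proof}

The same construction gives large width without any assumption from complexity theory.

\begin{theorem}\label{thm:linear}
If some derivation of $D$ has a cone with at least $K_0$ exports, then for every even $n\ge2$ there is a problem in $\Q_D$ with $O(n)$ atoms and actions and width at least $n/(4\rho)$.
\end{theorem}

\begin{proof}
Take the network $X$ for $\sigma(s)=n+1-s$, and let $L_s$ and $U_{n+1-s}$ carry a single variable $\xi_s$. In the second half of each chain, every cell constrains its variable to be true. The cells in the first halves have no constraint. Each variable is thus constrained in exactly one of its two cells. By Theorem~\ref{thm:copies}, the optimal plans for $P_X$ have length $|X|$, and in them every cell is clean and has the value true.

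Suppose that the width is $k<n/(4\rho)$, and take the optimal plan given by the prefix property. Let $\tau$ be its shortest prefix that contains a copy of the exit of $L_{n/2}$ or of $U_{n/2}$, and let $t$ be the tuple for which $\tau$ is optimal. By Theorem~\ref{thm:copies}, $\tau$ contains copies of all the exits in the first half of one chain, and no copy of an exit in the second half of either chain.

Each atom has at most $2\rho$ variables, and $2\rho k<n/2$. So some cell in the completed half carries a variable $\xi$ that is not a variable of any atom of $t$. Flip the value of $\xi$ in all the actions of $\tau$. The resulting actions belong to $P_X$, because $\tau$ contains no constrained exit. The flip preserves the initial state and $t$, so the new sequence is another optimal plan for $t$. It contains the exit of a cell with the value false, and therefore it is not a prefix of an optimal plan for $P_X$. This contradicts the prefix property.
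\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If some derivation has a cone with at least $K_0$ exports, the second case holds by Theorems~\ref{thm:hard} and~\ref{thm:linear}. Otherwise, let $H$ be the number given by Theorem~\ref{thm:forks} for $K=K_0$. No derivation has a fork with $H$ levels, and so the width of $\Q_D$ is at most $dHK_0$ by Theorems~\ref{thm:live} and~\ref{thm:schedule}. The statements about width make the two cases exclusive.

It remains to decide whether a cone with $K_0$ exports exists. Suppose that one does. Take the spanning tree $T$ from Step 1 in the proof of Theorem~\ref{thm:network}, and let $C$ be the set of objects of $K_0$ exports. In $\spl(T,C)$ the cone consists of the same actions and keeps these exports.

View this derivation as a relational structure whose elements are its actions and objects. Unary relations give the schema and the retained effects of each action, and binary relations give its arguments. By (S), the bags $\{a\}\cup\obj(a)\cup C$ form a tree decomposition over $T$, of width at most $\rho(K_0+1)$. Links are first-order definable in such structures. Hence one can write a sentence of monadic second-order logic saying that the structure describes ground actions of $D$ with nonempty effects, that no atom has two producers, that the links are acyclic and lead to a root, and that some cone has $K_0$ exports. It is decidable whether such a sentence has a finite model of a given treewidth \citep{courcelle90}.
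\end{proof}

\section{General Policies and Width}

A general policy in the sense of \citet{bg21} is a finite set of rules over a finite set of features, and it permits the state transitions that satisfy a rule. It is optimal for a class if, in every problem of the class, all its maximal trajectories are optimal plans. We allow any features that can be computed in polynomial time from the problem and the state. These include the linear features of Bonet and Geffner.

\begin{theorem}\label{thm:policies}
Assume that $\mathrm{P}\ne\mathrm{NP}$. For every delete-free domain $D$, the following are equivalent:
\begin{enumerate}
\item $\Q_D$ has \textbf{bounded width};
\item $\Q_D$ has an \textbf{optimal general policy} over polynomial-time features;
\item $\Q_D$ has bounded width once the atoms are extended with some polynomially long list of Boolean features that is computable in polynomial time;
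\item for every $\epsilon>0$, some polynomial-time algorithm finds plans for $\Q_D$ that are within a factor $1+\epsilon$ of optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\Q_D$ has width at most $k$. Replacing the initial state of a problem by a reachable state gives another problem in $\Q_D$. So by Theorem~\ref{thm:iw} the distance $V$ to the goal is a polynomial-time feature, and the single rule $\{V>0\}\mapsto\{V{\downarrow}\}$ is an optimal policy. Thus 1 implies 2, and it trivially implies 3. Either of 2 and 3 gives a polynomial-time optimal planner, by executing the policy or by running IW, and so implies 4. Finally, an algorithm as in 4, stopped at its time bound and with its output checked, would decide the NP-hard problem in the second case of Theorem~\ref{thm:main}. Hence 4 implies 1.
\end{proof}

The implication from 2 to 1 is the link between policies and width proposed by Bonet and Geffner, now with no condition on the policy or on how its features are represented. The implication from 3 to 1 says that for these classes boundedness of the width is not an accident of the encoding. Added features may lower a finite bound, but they cannot create one.

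The next result shows that the restrictions on goals, deletes, and instances cannot simply be dropped.

\begin{theorem}\label{thm:limits}
In each of the following settings there is a domain for which optimal planning takes polynomial time and the width is unbounded:
\begin{enumerate}
\item delete-free domains with switchable actions and effects, and \textbf{conjunctive goals};
\item domains \textbf{with deletes}, switchable actions and effects, and atomic goals;
\item delete-free domains with atomic goals in which \textbf{nothing can be switched off}.
\end{enumerate}
\end{theorem}

\begin{proof}
For 1, take the schema $\emptyset\to p(x)$. With $n$ goal atoms that are false initially, the last tuple of an admissible chain must contain them all.

For 2, take a schema $begin$ that adds $ready$, a schema $spoil(y)$ that adds $ready$ and deletes $ok(y)$, and moves $ready,at(x),ok(y)\to at(y)$. An optimal plan has at most one action that is not a move, and that action comes first. It can be found by trying each such action and computing a shortest path. Now consider a line $x_0,\ldots,x_n$ with $at(x_0)$ and all $ok(x_i)$ true initially, and the goal $at(x_n)$. Optimal plans start with $begin$. By the prefix property, $t_1$ holds after $begin$ and fails after $spoil(x_i)$ for every $i\ge1$. So it contains $n$ atoms $ok(x_i)$.

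For 3, let $T$ be a static predicate, and let $E(u,u')$ abbreviate either $T(u,u',z)$ or $T(u,z,u')$, with one schema for each option. Take the schemas
\begin{align*}
&\text{(i)}\ \ T(x,y,z),p(y),p(z)\to p(x), &&\text{(ii)}\ \ \emptyset\to q(w,w),\\
&\text{(iii)}\ \ E(u,u'),q(u',v)\to q(u,v), &&\text{(iii$'$)}\ \ E(v,v'),q(u,v')\to q(u,v),\\
&\text{(iv)}\ \ T(x,y,z),q(y,z)\to r(x),p(x), &&\text{(v)}\ \ E(u,u'),r(u')\to r(u),p(u).
\end{align*}
We claim that some optimal plan is shaped as a tree. For goals $q$ and $r$, derivations are paths. For a goal $p$, take the derivation of an optimal plan. If it uses a schema other than (i), some action of type (iv) or (v) reaches the root through actions of type (i) only. Keep its cone and replace those actions by actions of type (v). If the derivation uses only (i) and is not a tree, two paths leave one action and first meet again at another. Replace the former by (ii), the inner actions of the two paths by (iii) and (iii$'$), the meeting action by (iv), and a path from there to the root by (v). In both cases we obtain a plan that is a path and is no longer than the original. The optimal cost is therefore the least size of a proof tree. This is the additive heuristic, which can be computed in polynomial time \citep{bg01}.

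Now let $T$ describe a complete binary tree with $n$ levels of inner nodes. Let $p$ hold at the leaves, and ask for $p$ at the root. Siblings have no common descendant, so (iv) and (v) never apply, and optimal plans derive $p$ at all inner nodes by (i). Just after the last node of the lowest inner level is derived, at least $n$ derived nodes have no derived parent. The tuple for this prefix must contain all their atoms, since otherwise an action could be dropped from the prefix.
\end{proof}

\section{Conclusions}

We have classified all delete-free domains by the width and the complexity of their problems with atomic goals, when instances may switch off actions and effects. Table~\ref{tab:summary} lists the results. A single structural property, that subplans export a bounded number of atoms, separates constant width from linear width and polynomial time from NP-hardness. Unless $\mathrm{P}=\mathrm{NP}$, the procedure IW($k$), for a suitable $k$, thus solves optimally every one of these classes that any polynomial-time planner or general policy can solve optimally.

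Several questions remain open. The width bounds that come out of the proofs are very large, so the results explain why the width is bounded and not why it is so often two. For schemas with several effects, we do not know whether the dichotomy persists when actions can be switched off but individual effects cannot. For domains with deletes, Theorem~\ref{thm:limits} shows that a characterization of tractability would need either added features or a different notion of width.

\begin{table}[ht]
\centering
\begin{tabular}{@{}cp{0.85\textwidth}@{}}
\toprule
Thm & Notes\\
\midrule
\ref{thm:main} & Bounded width, or linear width and NP-hardness; the case is decidable.\\
\ref{thm:live} & Live atoms bound the width.\\
\ref{thm:schedule} & Few exports and shallow forks give few live atoms.\\
\ref{thm:forks} & Deep forks give many exports in another derivation.\\
\ref{thm:network} & One cone with enough exports gives networks for all permutations.\\
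\ref{thm:hard}, \ref{thm:linear} & Networks give hardness of approximation and linear width.\\
\ref{thm:policies} & If $\mathrm{P}\ne\mathrm{NP}$, bounded width is equivalent to having an optimal general policy over polynomial-time features.\\
\ref{thm:limits} & Counterexamples with conjunctive goals, with deletes, and without switching.\\
\bottomrule
\end{tabular}
\caption{The results at a glance. All but the last concern delete-free domains with atomic goals and switchable actions and effects.}
\label{tab:summary}
\end{table}

\begin{thebibliography}{99}

\bibitem[Betz and Helmert(2009)]{betz09}
Betz, C.; and Helmert, M. 2009. Planning with $h^+$ in theory and practice. In \emph{Proc.\ KI}.

\bibitem[Bonet and Geffner(2001)]{bg01}
Bonet, B.; and Geffner, H. 2001. Planning as heuristic search. \emph{Artificial Intelligence} 129: 5--33.

\bibitem[Bonet and Geffner(2021)]{bg21}
Bonet, B.; and Geffner, H. 2021. General policies, representations, and planning width. In \emph{Proc.\ AAAI}, 11764--11773. Long version: General policies, serializations, and planning width, arXiv:2012.08033.

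\bibitem[Bonet and Geffner(2024)]{bg24}
Bonet, B.; and Geffner, H. 2024. General policies, subgoal structure, and planning width. \emph{JAIR} 80: 475--516.

\bibitem[Bylander(1994)]{bylander94}
Bylander, T. 1994. The computational complexity of propositional STRIPS planning. \emph{Artificial Intelligence} 69: 165--204.

\bibitem[Chen and Gim\'enez(2010)]{chen10}
Chen, H.; and Gim\'enez, O. 2010. Causal graphs and structurally restricted planning. \emph{JCSS} 76(7): 579--592.

\bibitem[Cosmadakis et~al.(1988)]{cgkv88}
Cosmadakis, S.; Gaifman, H.; Kanellakis, P.; and Vardi, M. 1988. Decidable optimization problems for database logic programs. In \emph{Proc.\ STOC}.

\bibitem[Courcelle(1990)]{courcelle90}
Courcelle, B. 1990. The monadic second-order logic of graphs I: Recognizable sets of finite graphs. \emph{Information and Computation} 85(1): 12--75.

\bibitem[Erd\H{o}s and Rado(1960)]{er60}
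Erd\H{o}s, P.; and Rado, R. 1960. Intersection theorems for systems of sets. \emph{J.\ London Math.\ Soc.} 35: 85--90.

\bibitem[Feige(1998)]{feige98}
Feige, U. 1998. A threshold of $\ln n$ for approximating set cover. \emph{JACM} 45(4): 634--652.

\bibitem[Feldman and Ruhl(2006)]{fr06}
Feldman, J.; and Ruhl, M. 2006. The directed Steiner network problem is tractable for a constant number of terminals. \emph{SIAM J.\ Computing} 36(2): 543--561.

\bibitem[Feldmann and Marx(2016)]{fm16}
Feldmann, A.~E.; and Marx, D. 2016. The complexity landscape of fixed-parameter directed Steiner network problems. In \emph{Proc.\ ICALP}.

\bibitem[G\"osgens et~al.(2024)]{sift24}
G\"osgens, J.; Jansen, N.; and Geffner, H. 2024. Learning lifted STRIPS models from action traces alone: A simple, general, and scalable solution. arXiv:2411.14995.

\bibitem[Grohe(2007)]{grohe07}
Grohe, M. 2007. The complexity of homomorphism and constraint satisfaction problems seen from the other side. \emph{JACM} 54(1).

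\bibitem[Kaczmarczyk and Schierreich(2026)]{ks26}
Kaczmarczyk, A.; and Schierreich, \v{S}. 2026. Computing, or even approximating, planning width is hard, really. arXiv:2612.25088.

\bibitem[Lipovetzky and Geffner(2012)]{lg12}
Lipovetzky, N.; and Geffner, H. 2012. Width and serialization of classical planning problems. In \emph{Proc.\ ECAI}, 540--545.

\bibitem[Lipovetzky and Geffner(2017)]{lg17}
Lipovetzky, N.; and Geffner, H. 2017. Best-first width search: Exploration and exploitation in classical planning. In \emph{Proc.\ AAAI}.

\bibitem[Mao et~al.(2023)]{mao23}
Mao, J.; Lozano-P\'erez, T.; Tenenbaum, J.~B.; and Kaelbling, L.~P. 2023. What planning problems can a relational neural network solve? In \emph{Proc.\ NeurIPS}.

\bibitem[Nguyen(2026)]{nguyen26}
Nguyen, V.~B. 2026. Planning width is hard to approximate even given the unique optimal plan. arXiv:2611.25484.

\bibitem[Sethi and Ullman(1970)]{su70}
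Sethi, R.; and Ullman, J.~D. 1970. The generation of optimal code for arithmetic expressions. \emph{JACM} 17(4): 715--728.

\bibitem[Song et~al.(2026)]{song26}
Song, Umboh, Helmert, et al. 2026. In \emph{Proc.\ ICAPS}. Cited as reported by Nguyen (2026) and by Kaczmarczyk and Schierreich (2026).

\end{thebibliography}

\end{document}
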